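# Transmission delays and refractoriness can give excitable networks a larger dynamic range than criticality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the weak-stimulus response of the stochastic Kinouchi–Copelli model with a common transmission delay $\tau$ and refractory parameter $m$, in the limit of large, well-mixed networks with diverging degrees. The nodes form finitely many classes, connected in any primitive pattern. Let $g$ be the residue of $-(m+1)$ modulo $\tau+1$. We prove that if $0<g<(\tau+1)/3$ and the largest eigenvalue $\lambda$ is slightly above one, then the stationary response to a stimulus $\eta\to0$ exceeds its baseline by an explicit multiple of $1/\ln(1/\eta)$. The dynamic range at a small response threshold $F^*$ is then of order $1/F^*$ decibels, against $20\log_{10}(1/F^*)$ at criticality. For $g=0$, which includes the model without delays, the critical network keeps its advantage over these networks. We also treat an infinite network started from a synchronous pulse, with $m\ge3$, all classes interconnected, and delays spread over a band just above $m$. Its usual 10–90% dynamic range grows without bound as $\lambda\to\infty$. The prediction that dynamic range is largest at $\lambda=1$, whatever the delays and refractoriness, is therefore false.

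**A leading argument for criticality in neural systems is that a critical network responds to the widest range of stimuli. It has been predicted that this remains true when signals take time to travel and nodes take time to recover [3]. We show that these two ingredients together can produce a far more sensitive state. For suitable delays, a highly connected supercritical network fires in bursts, and its nodes recover shortly before the next burst is due. A weak stimulus seeds activity in this gap. The seed is amplified from one burst to the next until it takes over, so the bursts drift earlier and the firing rate rises. Because amplification is exponential, the rise depends on the stimulus only through its logarithm.**

## I. Introduction

Sensory systems encode stimuli that span many orders of magnitude. Kinouchi and Copelli [1] proposed that networks of excitable elements achieve this by operating at the onset of self-sustained activity. There the response to a weak stimulus $\eta$ scales as $\eta^{1/2}$, while on either side it is linear. Experiments on cortical cultures support this picture [4].

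Larremore, Shew and Restrepo [2] located the optimum in complex networks at $\lambda=1$, where $\lambda$ is the largest eigenvalue of the matrix of transmission probabilities. Larremore, Shew, Ott and Restrepo [3] added transmission delays and refractory states, and concluded that neither changes its location. Their analysis uses the time-independent solution of a mean-field equation, from which the delays drop out. They left open how delays affect synchronization.

In this paper we ask which state the stochastic network actually occupies, and compute its response. For large well-mixed networks slightly above criticality, and an explicit family of delays and refractory periods, we prove that

$$F(\eta)-F_0\sim\frac{\text{const}}{\ln(1/\eta)},$$

where $F_0$ is the baseline activity. This increment exceeds every positive power of $\eta$, and it occurs on a whole interval of $\lambda$. The result concerns the unique stationary distribution, so it involves no choice of initial condition and no assumption of independence between nodes.

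Section II reviews earlier work and Sec. III defines the model. Section IV states and proves the response law, and Sec. V derives the dynamic range. Section VI treats strong coupling with distributed delays. Section VII discusses the scope of the results.

## II. Background

The response $F(\eta)$ is the long-time average of the fraction of excited nodes. It runs from $F_0=\lim_{\eta\to0}F$ to the saturation value $1/(m+1)$. The dynamic range is $\Delta=10\log_{10}(\eta_{\rm high}/\eta_{\rm low})$, and two conventions are in use. In Ref. [1], $\eta_{\rm low}$ and $\eta_{\rm high}$ produce responses 10% and 90% of the way from baseline to saturation. In Refs. [2,3], $\eta_{\rm high}=1$ and $\eta_{\rm low}$ raises the response by a small threshold $F^*$. We use the second convention in Sec. V and the first in Sec. VI.

Chevallier [5] established the square-root law at criticality for the steady state of a related mean-field model. The optimum is known to move when the model or the measure is changed, for example when nodes integrate several inputs [6] or when the readout has a finite integration time [7]. Approximately logarithmic response curves have been reported for excitable lattices [8].

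Collective oscillations of excitable automata without delays were studied in Refs. [9,10], and delay-induced synchronization of model neurons in Ref. [11]. Our mechanism draws on two classical ideas. Cyclic competition can produce an attracting heteroclinic cycle [12], and a small perturbation of such a cycle gives passage times logarithmic in its size [13]. We also use the replicator form of Lotka–Volterra equations and its volume element [14], and the Freidlin–Wentzell idea of comparing the costs of entering and leaving an attractor [15]. The versions we need are proved below.

## III. Kinouchi–Copelli model with delays

### A. Description of the model

There are $N$ nodes. Fix integers $m\ge1$ and $\tau\ge0$, and put $d=\tau+1$. A node is *ready* at time $t$ if it did not fire (become excited) at any of the times $t-m,\dots,t-1$. Given the past, ready nodes fire independently at time $t$, node $i$ with probability

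$$r_i=1-(1-\eta)\prod_{j\text{ fired at }t-d}(1-A_{ij}),\tag{1}$$

where $0\le A_{ij}<1$ and $0<\eta<1$. This is the model of Ref. [3] with $m_i=m$ and $\tau_{ij}=\tau$.

The recent firing history is a finite Markov chain in which the silent history can be reached from every state. It therefore has a unique stationary distribution. The response $F_N(\eta)$ is the stationary mean fraction of firing nodes. We write $F(\eta)$ for any limit point of $F_N(\eta)$ as $N\to\infty$. Our estimates hold for every such choice.

The nodes are divided into a fixed number of classes $V_\alpha$, with $|V_\alpha|/N\to\pi_\alpha>0$. Let $W$ be a primitive nonnegative matrix, indexed by classes, with largest eigenvalue one. Put $w_{ij}=-\ln(1-A_{ij})$. We call the networks *well mixed*, with matrix $\lambda W$, if

$$\max_{X\subset\{1,\dots,N\}}\frac1N\sum_\alpha\sum_{i\in V_\alpha}\Big|\sum_{j\in X}w_{ij}-\lambda\sum_\beta W_{\alpha\beta}\frac{|X\cap V_\beta|}{|V_\beta|}\Big|\longrightarrow0.\tag{2}$$

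This holds for all-to-all coupling, $A_{ij}=\lambda W_{\alpha\beta}/|V_\beta|$. It also holds almost surely for directed random graphs with the same mean weights, mean degree $K\to\infty$, and weights $O(1/K)$. Indeed, by Bernstein's inequality the total weight between two given sets deviates from its mean by a fixed multiple of $N$ with probability at most $e^{-cKN}$, and there are only $4^N$ pairs of sets. In the first example, and in the second if $K\gg\ln N$, the largest eigenvalue of $A$ tends to $\lambda$. The classes may represent communities, degrees or degree correlations.

### B. Model dynamics

Products and functions of vectors are taken componentwise. We write $|x|$ for the maximum norm and $\langle x\rangle=\sum_\alpha\pi_\alpha x_\alpha$. The mean-field equation is

$$p_t=\Phi_t(p):=\Big(1-\sum_{j=1}^m p_{t-j}\Big)\Big(1-(1-\eta)e^{-\lambda Wp_{t-d}}\Big).\tag{3}$$

We consider nonnegative solutions in which any $m$ consecutive terms sum to at most one. A solution is *complete* if it is defined for all $t\in\mathbb Z$.

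Let $P_t$ be the vector of firing fractions of the classes in the stochastic network. By Eqs. (1) and (2), its conditional mean given the past is $\Phi_t(P)+o(1)$, uniformly over histories. Its conditional variance is $O(1/N)$. This has two consequences as $N\to\infty$:

- Over any fixed time interval $P_t$ follows Eq. (3), with an error that tends to zero in probability, uniformly over initial states.
- Every limit point of the stationary laws of $(P_t)_{t\in\mathbb Z}$ is a shift-invariant measure on complete solutions of Eq. (3).

## IV. Analysis

Define integers $k\ge0$ and $0\le g<d$ by

$$m+1=(k+1)d-g.\tag{4}$$

If bursts occur every $d$ steps, a node that fires in one burst misses the next $k$ and becomes ready $g$ steps before the following one. For $\lambda>1$, let $q$ be the unique positive solution of

$$q=(1-kq)\big(1-e^{-\lambda Wq}\big),\tag{5}$$

and let $\Lambda$ be the largest eigenvalue of $B=\lambda\,\mathrm{diag}(1-kq)\,W$. We will see that $\Lambda>1$.

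**Theorem 1.** *Suppose $3g<d$. There is $\lambda_0>1$, depending only on $W,\pi,m,\tau$, such that the following holds for every $\lambda\in(1,\lambda_0)$ and every sequence of networks satisfying Eq. (2). If $g\ge1$, then as $\eta\to0$*

$$F(\eta)=\frac{\langle q\rangle}{d}+\frac{g\,\langle q\rangle\ln\Lambda}{d^2\ln(1/\eta)}+O\Big(\frac1{\ln^2(1/\eta)}\Big).\tag{6}$$

*If $g=0$, then $F(\eta)=\langle q\rangle/d+O(\eta)$.*

The smallest case of Eq. (6) is $m=2$, $\tau=3$, where $\Lambda=\lambda$. For a long delay, Eq. (6) applies to about one third of all values of $m$.

In Sec. IV A we reduce Eq. (3) to a competition between $d$ phases. In Secs. IV B and IV C we show that the stationary distribution selects states with one burst per $d$ steps. In Secs. IV D and IV E we compute the speed and size of the bursts. Throughout, $3g<d$. The positive constants $c,C$ and those implied by $O(\cdot)$ do not depend on $\eta$ or on $\varepsilon=\lambda-1$ unless we say so.

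### A. Dynamics near the critical regime

Let $u,v>0$ be right and left eigenvectors of $W$ for the eigenvalue one, scaled so that $v^Tu=v^Tu^2=1$. On a bounded interval of $x\ge0$ we have $1-e^{-x}\le x-cx^2$. With the Cauchy–Schwarz inequality this gives, for $1\le\lambda\le2$,

$$v^Tp_t\le\lambda\,v^Tp_{t-d}-c\,(v^Tp_{t-d})^2+C\eta.\tag{7}$$

We first record the properties of $q$. Equation (5) reads $q=\psi(\lambda Wq)$, where

$$\psi(x)=\frac{1-e^{-x}}{1+k(1-e^{-x})}=x-(k+\tfrac12)x^2+O(x^3)$$

is bounded, increasing and strictly concave. Iteration from a small multiple of $u$ increases to a positive solution. If $q,q'$ are positive solutions and the largest $s$ with $sq\le q'$ were less than one, then $q'\ge\psi(s\lambda Wq)>sq$, a contradiction. So $q$ is unique. Since $Bq>q$, we have $\Lambda>1$.

As in Eq. (7), $q=O(\varepsilon)$. Hence $q=Wq+O(\varepsilon|q|)$, so $q=(v^Tq)u\,(1+O(\varepsilon))$. Expanding $v^T\psi(\lambda Wq)$ now gives

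$$q=2\gamma\varepsilon u\,(1+O(\varepsilon)),\qquad\gamma=\frac1{2k+1}.\tag{8}$$

The times $nd-a$, with $a=0,\dots,d-1$, form *round* $n$, and $a$ is the *phase* of the time $nd-a$. Larger phases are thus earlier. Put

$$z_t=v^Tp_t/\varepsilon,\qquad z_a(n)=z_{nd-a},\qquad S=\sum_{a=0}^{d-1}z_a,$$

and extend $z_a(n)$ periodically in $a$. Define

$$f_a(z)=1-\frac{z_a}2-\sum_{j=1}^m z_{a+j}=1-(k+1)S+\frac{z_a}2+\sum_{j=1}^g z_{a-j},\tag{9}$$

where the second form follows from Eq. (4).

**Lemma 1.** *Let $\varepsilon>0$ be small and $0<\eta\le\varepsilon^3$. After a time depending only on $\varepsilon$ and $\eta$, every solution of Eq. (3) satisfies $S\ge c$ and*

$$p_t=\varepsilon z_tu\,(1+O(\varepsilon)),\qquad z_t=z_{t-d}(1+O(\varepsilon)),\qquad c\eta/\varepsilon^2\le z_t\le C,\tag{10}$$

$$z_a(n+1)=z_a(n)\exp\big[\varepsilon f_a(z(n))+O(\varepsilon^2)\big]+O(\eta/\varepsilon),\tag{11}$$

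*where the last term is nonnegative. A complete solution satisfies these at all times.*

*Proof.* Equation (7) drives $v^Tp_t$ below $C\varepsilon$ and keeps it there. From then on,

$$p_t=(1+O(\varepsilon))(Wp_{t-d}+\eta)$$

componentwise. Thus $v^Tp_t\ge(1-C\varepsilon)v^Tp_{t-d}+c\eta$, and eventually $v^Tp_t\ge c\eta/\varepsilon$. Since $W$ is primitive, every component obeys such a bound a few rounds later, and so $p_t=(1+O(\varepsilon))Wp_{t-d}$. Iterating this relation, and using the exponential decay of $W^n-uv^T$, gives Eq. (10).

To obtain Eq. (11), insert Eq. (10) in Eq. (3), expand to second order, and multiply by $v^T$, using $v^Tu^2=1$. Finally, $f_a\ge1-(k+1)S$. So $S$ grows geometrically while it is below $1/(2k+2)$, and it never falls by more than a factor $1-C\varepsilon$ in one round. ∎

### B. Competition between phases

On the time scale $s=\varepsilon n$, Eq. (11) approximates a Lotka–Volterra system. We add a bounded, piecewise continuous control $\mu(s)$, which will represent a fluctuation of the finite network:

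$$\dot z_a=z_a\big(f_a(z)+\mu_a\big),\qquad\text{cost}=\int\sum_a z_a\mu_a^2\,ds.\tag{12}$$

Two phases are *near* if their cyclic distance is at most $g$, and *far* otherwise. Since $3g<d$, a set of pairwise near phases lies in an arc of $g+1$ consecutive phases. To see this, represent them by integers within $g$ of one of them. Any two then differ by at most $2g<d-g$, and hence by at most $g$.

Put $y=z/S$ and

$$U_\delta=\{z\ge0:\ |S-2\gamma|<\delta,\ \ y_ay_b<\delta^2\text{ for all far pairs }a,b\}.$$

**Lemma 2.** *Let $\delta$ be small.*

*(a) With $\mu=0$, the flow maps the closure $\overline U_\delta$ into $U_\delta$ at every positive time.*

*(b) Every $z\ne0$ can be steered into $U_\delta$ at arbitrarily small cost.*

*Proof.* Let $R$ be the sum of $y_ay_b$ over unordered far pairs, and let $H_a=y_a/2+\sum_{j=1}^gy_{a-j}$. Expanding $(\sum_ay_a)^2=1$ gives $\sum_ay_aH_a=\frac12-R$. Therefore, for $\mu=0$,

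$$\dot S=S\big[1-(k+\tfrac12+R)S\big],\qquad\dot y_a=Sy_a\big(H_a-\tfrac12+R\big).\tag{13}$$

(a) If $a,b$ are far, the arcs $[a-g,a]$ and $[b-g,b]$ are disjoint. Hence $H_a+H_b\le1-(y_a+y_b)/2$, and

$$\frac{d}{ds}\ln(y_ay_b)\le S\big(2R-\sqrt{y_ay_b}\big).$$

On $\overline U_\delta$ we have $2R\le d^2\delta^2$. So this derivative is negative where $y_ay_b=\delta^2$, and $\dot S$ points inward where $|S-2\gamma|=\delta$.

(b) Let $\mathcal V(z)$ be the infimum of the costs of reaching $U_\delta$. It is upper semicontinuous, since $U_\delta$ is open in the orthant and a control that works at $z$ works nearby. We show $\mathcal V=0$ by induction on the size of the support $I$ of $z$.

If $I$ contains no far pair, then $R=0$ and $S\to2\gamma$, so no control is needed.

Otherwise, consider the open simplex of vectors $y$ with support $I$. Along each forward orbit $S$ is bounded above and below, so we may remove the factor $S$ from the equation for $y$ by a change of time. In the coordinates $\ln y_a$, taken modulo a common additive constant, the vector field is $(H_a)_{a\in I}$. Its divergence is

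$$\sum_{a,b\in I}\frac{\partial H_a}{\partial y_b}\,y_b(\delta_{ab}-y_a)=\frac12-\sum_ay_aH_a=R>0.$$

Volume thus grows exponentially inside any compact subset of the open simplex. The points whose forward orbits stay in such a subset must form a null set.

Consequently, the orbit of almost every $z$ with support $I$ accumulates at a nonzero point of smaller support. There $\mathcal V=0$ by induction, and upper semicontinuity gives $\mathcal V(z)=0$.

For an arbitrary $z$ with support $I$, let $z(s)$ be its uncontrolled orbit. The path $z_a(s)e^{sx_a}$, $0\le s\le1$, requires a control of size $O(|x|)$. For almost every $x\in\mathbb R^I$ it ends at a point where $\mathcal V=0$. Letting $x\to0$ completes the induction. ∎

### C. Selection of the bursting state

We now define $z(n)$ from $P_t$ in place of $p_t$. To measure how well it describes the history, let $D(n)$ be the maximum of $|P_t/\varepsilon-z_a(n)u|$ over the times $t$ in rounds $n-k,\dots,n$, where $a$ is the phase of $t$.

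**Lemma 3.** *Fix a compact set $\mathcal K$ and a control $\mu$ on $[0,s_0]$, and let $\eta\le\varepsilon^3$. Suppose $z(0)\in\mathcal K$ and*

$$P_t=\big(1+\varepsilon\mu_a(\varepsilon n)\big)\Phi_t(P)+\xi_t$$

*at phase $a$ of round $n+1$. Suppose the partial sums of $\xi_t$ along each phase have norm at most $\vartheta\varepsilon$. If $D(0)$, $\vartheta$ and $\varepsilon$ are small, then for $n\le s_0/\varepsilon$*

$$|z(n)-Z(\varepsilon n)|\le C(D(0)+\vartheta)+o(1),\qquad D(n)\le C\big(e^{-cn}D(0)+\vartheta+\varepsilon\big).$$

*Here $Z$ solves Eq. (12) from $z(0)$, and $o(1)\to0$ as $\varepsilon\to0$. The bounds may depend on $\mathcal K$, $\mu$ and $s_0$.*

*Proof.* Put $X_t=P_t/\varepsilon$. Work up to the first round in which $|X_t|$ exceeds a fixed constant larger than $\sup|Z|\,|u|+1$. Until then $X_t=WX_{t-d}+O(\varepsilon+\vartheta)$, and the decay of $W^n-uv^T$ gives the bound on $D$. Expanding as in Lemma 1,

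$$z_a(n+1)-z_a(n)=\varepsilon z_a(n)\big[f_a(z(n))+\mu_a(\varepsilon n)\big]+O\big(\varepsilon(D(0)+\vartheta+\varepsilon)\big)+v^T\xi_t/\varepsilon.$$

This is Euler's scheme for Eq. (12) with accumulated perturbation $O(D(0)+\vartheta+\varepsilon)$. Gronwall's inequality gives the bound on $z$. The two bounds show that the fixed constant is never exceeded. ∎

**Lemma 4.** *For each small $\delta$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and $0<\eta\le\varepsilon^3$, the stationary probability that $z(n)\in U_{2\delta}$ tends to one as $N\to\infty$.*

*Proof.* Call a state *good* if $z\in\overline U_\delta$ and $D\le\vartheta_1$. We compare the probabilities of leaving and entering the good states.

*Leaving.* Take $\mu=0$ and $n_1=\lfloor1/\varepsilon\rfloor$. By Lemmas 2(a) and 3 we can choose $\vartheta_1$, and then $\vartheta$, independently of small $\varepsilon$, with the following property. From a good state, if the partial sums of $\xi_t$ stay below $\vartheta\varepsilon$, then $z$ stays in $U_{2\delta}$ for $n_1$ rounds and the state is good again at the end.

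Stop the process after the first round in which some $|P_t|$ exceeds $C\varepsilon$, with $C$ above the bound supplied by Lemma 3. Until then, the number firing in a class is conditionally a sum of independent Bernoulli variables with mean at most $C'\varepsilon N$. After centering, its moment generating function is at most $\exp(C'\varepsilon Nx^2)$ for $|x|\le1$.

Apply Doob's inequality to the corresponding exponential supermartingale over $n_1$ steps, with $x$ a small multiple of $\pm\vartheta\varepsilon$. The conditional mean of $\xi_t$ contributes only $o(1)$ as $N\to\infty$. For large $N$, the condition on the partial sums therefore fails with probability at most

$$Ce^{-c_0\varepsilon^2N},\tag{14}$$

where $c_0>0$ is independent of $\varepsilon$ and $\eta$.

*Entering.* By Lemma 1 and Sec. III B, after a number of rounds depending only on $\varepsilon$ and $\eta$, we have $D=O(\varepsilon)$ and $z\in\mathcal K$ with probability tending to one, from any state. Here $\mathcal K$ is a fixed compact set not containing zero.

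Fix $\beta>0$. By Lemma 2(b) and compactness, finitely many controls suffice to steer every point of $\mathcal K$ into a fixed compact subset of $U_\delta$ at cost less than $\beta$.

Choose the appropriate control and modify the process. At phase $a$ of round $n+1$, multiply each $r_i\le\frac12$ by $1+\varepsilon\mu_a(\varepsilon n)$. While $P=O(\varepsilon)$, Eq. (2) shows that only $o(N)$ nodes have $r_i>\frac12$. For small $\varepsilon$, Lemma 3 with $\vartheta=\varepsilon$ then shows that the modified process ends in a good state with probability tending to one.

Each modified Bernoulli variable contributes at most $2\varepsilon^2\mu_a^2r_i$ to the relative entropy $\mathcal H$ of the modified process with respect to the original one. The number of nodes firing at time $t$ is at most $C\varepsilon Nz_t$. Hence, for small $\varepsilon$ and large $N$,

$$\mathcal H\le C\varepsilon^3N\sum_{n,a}\mu_a(\varepsilon n)^2\,\widetilde E z_a(n+1)\le C_1\beta\varepsilon^2N,$$

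where $\widetilde E$ is the modified expectation and $C_1$ does not depend on $\beta$.

An event of modified probability $\tilde p$ has original probability at least $\exp[-(\mathcal H+\ln2)/\tilde p]$. Take $\beta=c_0/(16C_1)$. Then there is $n_2=n_2(\varepsilon,\eta)$ such that, from any state, a good state is reached within $n_2$ rounds with probability at least $e^{-c_0\varepsilon^2N/4}$.

*Comparison.* Run the stationary process for $n_2\lceil e^{c_0\varepsilon^2N/2}\rceil$ rounds. With probability tending to one it reaches a good state. By Eq. (14), with probability tending to one it then stays in $U_{2\delta}$ until the end, when its law is still stationary. ∎

Rename $2\delta$ as $\delta$. By Lemma 4 and Sec. III B, every limit of the stationary laws is carried by complete solutions with $z(n)\in\overline U_\delta$ for all $n$. By shift invariance and Fatou's lemma, it remains to prove the formulas of Theorem 1 for the upper and lower time averages of $\langle p_t\rangle$, uniformly over these solutions.

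### D. Drift of the bursts

Fix such a solution. We choose a small constant $\theta$, then $\delta\ll\theta$, then $\varepsilon\ll\delta$. In this subsection $c,C,L$ may depend on $\theta$ but not on $\delta$. Constants in $O(\cdot)$ depend on neither. On $\overline U_\delta$,

$$f_a=-\gamma+\frac{z_a}2+\sum_{j=1}^gz_{a-j}+O(\delta).\tag{15}$$

Call a phase *occupied* if $z_a\ge\theta$. Some phase is occupied, and any phase far from it has $z\le9\delta^2/\theta\le\delta$. The occupied phases therefore lie in an arc of $g+1$ phases. Call the last occupied phase of this arc the *front* $\sigma(n)$.

All but $O(\theta)$ of $S$ lies in $[\sigma-g,\sigma]$, so

$$f_\sigma=\gamma-z_\sigma/2+O(\theta).$$

Thus the front phase is still occupied in the next round. We can therefore regard $\sigma(n)$ as a nondecreasing integer sequence with increments at most $g$.

The same formula shows that, once the front has stayed in place for $L/\varepsilon$ rounds, $z_\sigma=2\gamma+O(\theta)$ and all other entries are $O(\theta)$. Until the front next moves, Eq. (15) then gives

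$$f_a=\begin{cases}\ \ \gamma+O(\theta),&\sigma<a\le\sigma+g,\\-\gamma+O(\theta),&\sigma+g<a<\sigma+d.\end{cases}$$

The first $L/\varepsilon$ rounds after each move affect products of the multipliers in Eq. (11) only by a bounded factor.

If $g=0$, the front never moves, and $z_a\le C\eta/\varepsilon^2$ at every other phase.

Suppose $g\ge1$. The front cannot rest for arbitrarily long, since $z_{\sigma+1}$ would grow from at least $c\eta/\varepsilon^2$ beyond its upper bound. So $n_a=\min\{n:\sigma(n)\ge a\}$ is finite for every integer $a$. Equation (11) yields

$$z_a(n)\ge c\,e^{0.9\gamma\varepsilon(n-n')}z_a(n')\qquad(n_{a-g}\le n'\le n\le n_a),\tag{16}$$

$$z_a(n)\le C\big(e^{-0.9\gamma\varepsilon(n-n_{a+1})}+\eta/\varepsilon^2\big)\qquad(n_{a+1}\le n\le n_{a+d-g}),\tag{17}$$

$$z_a(n)\le Ce^{1.1\gamma\varepsilon(n-n')}\big(z_a(n')+\eta/\varepsilon^2\big)\qquad(n'\le n).\tag{18}$$

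The last bound uses $f_a\le\gamma+O(\delta)$, which always holds.

We next show that each phase decays to the level set by the stimulus before it grows again. Let $G_a=n_a-n_{a-g}$ and $G=\min_aG_a$. If $b=\sigma(n_a)$, then $G_b\le G_a$. The minimum is therefore attained at some $b$ visited by the front, for which $z_b(n_b)\ge\theta$.

In round $n_{b-g}-1$ the front lies in $[b-2g,b-g-1]$. It is far from $b$, so $z_b\le\delta$ in that round. Equation (18) now gives

$$\varepsilon G\ge c\ln(1/\delta)-C.$$

Since $d\ge3g+1$, we have $n_{a-g}-n_{a-d+1}\ge G_{a-g}+G_{a-2g}\ge2G$. Applying Eq. (17) with $a-d$ in place of $a$,

$$z_a(n_{a-g})\le C\big(e^{-1.8\gamma\varepsilon G}+\eta/\varepsilon^2\big).$$

Taking $a=b$ and using Eq. (18) again,

$$\theta\le Ce^{-0.7\gamma\varepsilon G}+Ce^{1.1\gamma\varepsilon G}\eta/\varepsilon^2.$$

For small $\delta$ the first term is below $\theta/2$, so $e^{-1.1\gamma\varepsilon G}\le C\eta/\varepsilon^2$. Together with Eq. (10), this proves that for every $a$

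$$c\eta/\varepsilon^2\le z_a(n_{a-g})\le C\eta/\varepsilon^2.\tag{19}$$

### E. Stationary response

We now fix $\varepsilon$ and let $\eta\to0$. Constants carrying the subscript $\varepsilon$, and those implied by $\asymp$, may depend on $\varepsilon$ but not on $\eta$ or the solution.

*Separation of the bursts.* Let $g\ge1$. Represent two far phases by integers $a<b$ in $(\sigma(n)+g-d,\ \sigma(n)+g]$. Then $b\ge a+g+1$, so

$$n_{a+1}\le n_{b-g}\le n<n_{a+d-g}.$$

With $x=\gamma\varepsilon(n-n_{b-g})$, Eqs. (17)–(19) give $z_a(n)=O_\varepsilon(e^{-0.9x}+\eta)$ and $z_b(n)=O_\varepsilon(\eta e^{1.1x})$. Hence the smaller of the two is $O_\varepsilon(\eta^{0.45})$.

Put $\omega=\eta^{0.4}$ if $g\ge1$, and $\omega=C_\varepsilon\eta$ with $C_\varepsilon$ large if $g=0$. Call a time $t$ *active* if $z_t>\omega$. Each $z_a$ changes by a bounded factor over a bounded number of rounds. So for small $\eta$:

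1. Two active times at most $(k+4)d$ apart have near phases.
2. Every time of phase $\sigma(n)$ within $k+4$ rounds of round $n$ is active.

The distance between two active times is thus at most $g$ or at least $d-g>2g$. The active times split into groups of diameter at most $g$, which we call *bursts*. By properties 1 and 2, each burst contains a time $t^*$ whose translates $t^*+jd$, $|j|\le k+2$, are active. These translates lie in consecutive bursts. Let $Q_i$ be the sum of $p_t$ over burst $i$.

*Size of a burst.* Take such a $t^*$ in burst $i$. By property 1, the active times in $[t^*-(k+2)d,\ t^*+2d]$ lie in $J+d\mathbb Z$, for an interval $J$ of $g+1$ times containing burst $i+1$.

For $t\in J$, Eq. (4) shows that the translates of $J$ meet $[t-m,t-1]$ exactly in $J-d,\dots,J-kd$ and the part of $J$ before $t$. Therefore

$$Y_t=1-\sum_{j=0}^{k-1}Q_{i-j}-\sum_{t'\in J,\ t'\le t}p_{t'}$$

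satisfies $Y_t=Y_{t-1}e^{-\lambda Wp_{t-d}}+O(\omega)$ for $t\in J$. Multiplying over $J$ gives

$$Q_{i+1}=\Big(1-\sum_{j=0}^{k-1}Q_{i-j}\Big)\big(1-e^{-\lambda WQ_i}\big)+O(\omega).\tag{20}$$

This holds however the activity is distributed within a burst, including while the front is moving.

By Eqs. (8) and (10), both $Q_i$ and $q$ equal $\varepsilon(2\gamma+O(\delta))u$. Put $E_i=Q_i-q$ and $E=\sup_{i\in\mathbb Z}|E_i|$. The mean value theorem gives

$$E_{i+1}=\big(1+\varepsilon-2\gamma(k+1)\varepsilon u\big)WE_i-2\gamma\varepsilon u\sum_{j=0}^{k-1}E_{i-j}+O(\delta\varepsilon E+\omega).$$

In particular $E_{i+1}=WE_i+O(\varepsilon E+\omega)$, so $E_{i-j}=(v^TE_i)u+O(\varepsilon E+\omega)$ for $0\le j\le k$. Multiplying by $v^T$ and using $\gamma(2k+1)=1$,

$$v^TE_{i+1}=(1-\varepsilon)\,v^TE_i+O(\delta\varepsilon E+\omega).$$

It follows that $E=O(\delta E+\omega/\varepsilon)$. Since $\delta$ is small,

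$$Q_i=q+O_\varepsilon(\omega).\tag{21}$$

For $g=0$ there is exactly one burst per round, and Theorem 1 follows in that case.

*Speed of the front.* Let $g\ge1$ and fix $a$. For $n_{a-g}\le n<n_a$ put

$$\chi(n)=\omega+\sum_{b=a}^{a+d-g-1}z_b(n).$$

Consider a term of this sum. If $n<n_{b-g}$, then Eq. (17) for $b-d$ bounds it by $O_\varepsilon(e^{-c\varepsilon(n-n_{a-g})}+\eta)$. Otherwise Eq. (16) bounds it by $O_\varepsilon(e^{-c\varepsilon(n_a-n)})$. Equations (16) and (19) also give $G_a=O_\varepsilon(\ln(1/\eta))$. Hence $\sum_n\chi(n)=O_\varepsilon(1)$.

Let $t$ have phase $a$ in round $n+1$. The interval $[t-m,t-1]$ contains exactly $k$ blocks of times with phases $a-g,\dots,a-1$. Each block contains a time of phase $\sigma(n)$, so its total activity differs from that of a burst by $O_\varepsilon(\chi(n))$. The remaining times contribute $O_\varepsilon(\chi(n))$. By Eq. (21), the refractory sum in Eq. (3) is $kq+O_\varepsilon(\chi(n))$, and

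$$p_t=e^{O_\varepsilon(\chi(n))}Bp_{t-d}+O(\eta),$$

with a nonnegative last term. Multiply by the positive left eigenvector of $B$ and start from Eq. (19). Since $\Lambda>1$,

$$z_a(n_a)\asymp\eta\,\Lambda^{G_a}.$$

The left side is bounded above for all $a$, and is at least $\theta$ at the visited phase where $G_a$ is smallest. Thus, uniformly in $a$,

$$G_a=T+O_\varepsilon(1),\qquad T=\frac{\ln(1/\eta)}{\ln\Lambda}.$$

Every limit point of $\sigma(n)/n$ as $n\to\infty$ is therefore $g/T+O_\varepsilon(T^{-2})$.

*Number of bursts.* In round $n$ the front is at time $j_nd-\sigma(n)$, where $j_n=n+\lfloor\sigma(n)/d\rfloor$. From one round to the next this time increases by $(j_{n+1}-j_n)d$, less a shift between $0$ and $g$. By property 2, the index of the burst containing it increases by $j_{n+1}-j_n$.

The first $n$ rounds thus contain $n+(\sigma(n)-\sigma(0))/d+O(1)$ bursts. By Eq. (21), every limit point of the time average of $p_t$ is

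$$\frac qd\Big(1+\frac{g}{dT}\Big)+O_\varepsilon(T^{-2}+\omega).$$

This is Eq. (6), and Theorem 1 is proved. ∎

### F. Relation to previous results

The steady state of Ref. [3] corresponds to the constant solution of Eq. (3), which exists for every delay. When $\tau=0$ we have $k=m$ and $g=0$, and Theorem 1 confirms its baseline for the stochastic network.

When $\tau\ge1$ and $3g<d$, even the baseline is different. By Eq. (8), as $\lambda\downarrow1$ the ratio of $F_0=\langle q\rangle/d$ to the steady-state value tends to

$$\frac{2m+1}{(2k+1)d}>1.$$

For $m=2$, $\tau=3$ this ratio is $5/4$. The onset of activity remains at $\lambda=1$, as Ref. [3] predicts. Since our proof determines the average activity of each class, Eq. (6) also holds with other class weights, such as the out-degrees used there.

## V. Dynamic range

We compare Theorem 1 with the response at and below criticality. Let $p_t$ be a complete solution of Eq. (3), for any $m$ and $\tau$.

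If $\lambda<1$, then $v^Tp_t\le\lambda v^Tp_{t-d}+C\eta$, so $p_t=O(\eta/(1-\lambda))$. If $\lambda=1$, Eq. (7) gives $p_t=O(\sqrt\eta)$. Equation (3) then gives $v^Tp_t\ge(1-C\sqrt\eta)v^Tp_{t-d}+c\eta$, so $v^Tp_t\ge c\sqrt\eta$. By Sec. III B,

$$F(\eta)=O(\eta)\quad(\lambda<1\text{ fixed}),\qquad F(\eta)\asymp\sqrt\eta\quad(\lambda=1),$$

in agreement with the exponents of Refs. [1,3].

Put $\eta^*=\inf\{\eta:F(\eta)\ge F_0+F^*\}$ and $\Delta=-10\log_{10}\eta^*$. Inverting the response laws gives the following.

**Corollary.** *Assume Eq. (2) and $3g<d$, and fix $\lambda\in(0,\lambda_0)$. As $F^*\to0$,*

$$\begin{aligned}
\Delta&\le10\log_{10}(1/F^*)+O(1)&&\text{if }\lambda<1,\text{ or if }\lambda>1\text{ and }g=0,\\
\Delta&=20\log_{10}(1/F^*)+O(1)&&\text{if }\lambda=1,\\
\Delta&=\frac{10\,g\,\langle q\rangle\log_{10}\Lambda}{d^2\,F^*}+O(1)&&\text{if }\lambda>1\text{ and }g\ge1.
\end{aligned}$$

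For $g=0$, the critical network outperforms each of these competitors once $F^*$ is small. For $0<g<d/3$, each $\lambda\in(1,\lambda_0)$ outperforms it instead. The weakest detectable stimulus is then exponentially small in $1/F^*$, compared with order $F^{*2}$ at criticality.

## VI. Strong coupling and distributed delays

The coefficient in Eq. (6) is small near criticality, and Theorem 1 assumes equal delays. We now show that at strong coupling the drift accounts for a fixed fraction of the response range and survives a spread of delays.

Let $m\ge3$ and $0\le M\le m-3$. Give the links delays $m+1,\dots,m+1+M$. Suppose those with delay $m+1+j$ satisfy Eq. (2) with matrix $\lambda W_j$, where each $W_j$ has positive entries and $\sum_jW_j$ has largest eigenvalue one. Excite all nodes of a silent network at time zero. With $d=m+2$, the argument of Sec. III B shows that as $N\to\infty$ the firing fractions converge at each fixed time to the solution of

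$$p_t=s_t\Big(1-(1-\eta)e^{-\lambda\sum_{j=0}^MW_jp_{t-d-j}}\Big),\qquad s_t=1-\sum_{i=1}^mp_{t-i},\tag{22}$$

with $p_0=1$ and $p_t=0$ for $t<0$. Let $\bar F(\eta)$ be any limit point of the time averages of $\langle p_t\rangle$. Let $\bar F_0$ be any limit point of $\bar F(\eta)$ as $\eta\to0$.

**Theorem 2.** *For this solution, as $\lambda\to\infty$,*

$$\bar F_0\to\frac1{m+2},\qquad\bar F(\lambda^{-\zeta})\to\Big(m+2-\frac1{1+\zeta}\Big)^{-1},$$

*uniformly for $\zeta$ in compact subsets of $(1,\infty)$. For large $\lambda$, every stimulus in $[\lambda^{-7.1},\lambda^{-1.1}]$ gives a response between 10% and 90% of the way from $\bar F_0$ to $1/(m+1)$. The 10–90% dynamic range is therefore at least $60\log_{10}\lambda$ decibels.*

*Proof.* Fix $\zeta>1$. Put $h=\lambda^{-\zeta}$, $L=\ln\lambda$ and $\nu=e^{-\sqrt\lambda}$, and assume at first only that $0<\eta\le h$. Constants do not depend on $\lambda$ or $\eta$, and $\lambda$ is large. The fraction $Y_t=s_t-p_t$ that is ready but does not fire satisfies $s_{t+1}=Y_t+p_{t-m}$.

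Define burst times by $t_{-1}=-d$, $t_0=0$ and the following rule. If $|p_{t_n+d-1}|\ge\frac13$, step $n$ is an *advance* and $t_{n+1}=t_n+d-1$. Otherwise it is *ordinary* and $t_{n+1}=t_n+d$. Step $-1$ counts as ordinary. Put

$$y_n=|p_{t_n-1}|,\qquad x_n=\max_{2\le i\le m}|p_{t_n-i}|,\qquad I_n=\{t:t_{n-1}+d<t<t_n+m\}.$$

We prove the following by induction:

- $|p_{t_n}|\ge\frac13$, and $|p_{t_n}|\ge\frac12$ after an ordinary step;
- $x_n\le hL/\lambda$;
- no two advances are consecutive.

They hold at $n=0$. Assume them up to burst $n$.

Since every $W_j$ is positive, burst $n-1$ forces $|Y_t|\le\nu$ at $t=t_{n-1}+d+j$, for $0\le j\le M$. (For $n=0$, $Y_t=0$ at these times.) Hence

$$|p_t|\le|p_{t-m-1}|+\nu\tag{23}$$

at the first $M+1$ times of $I_n$. At the other times of $I_n$, both the inputs and the newly recovered nodes come from $[t_n-m,t_n-2]$, so

$$|p_t|\le C(x_n+\nu)(h+\lambda x_n).\tag{24}$$

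At the next two times, the nodes that fired at $t_n-1$ and $t_n$ recover in turn. This gives

$$\eta y_n\le|p_{t_n+m}|\le C(y_n+x_n+\nu)(h+\lambda x_n),\tag{25}$$

$$|p_{t_n}|\big(1-(1-\eta)e^{-c\lambda y_n}\big)\le|p_{t_n+m+1}|\le C(h+\lambda y_n+\lambda x_n).\tag{26}$$

The middle term of Eq. (25) is $y_{n+1}$ at an advance, and that of Eq. (26) is $y_{n+1}$ at an ordinary step.

Equation (23) refers a time in $I_n$ to one in $I_{n-1}$. Its offset from the burst time increases by one unless step $n-1$ is an advance. After at most $2m+2$ applications we reach either a time covered by Eq. (24), or $I_0$, where $p_t=0$. Since $\zeta>1$,

$$|p_t|\le Ch^2L^2/\lambda+C\nu\le h/\lambda^2\qquad(t\in I_n).\tag{27}$$

If step $n-1$ is an advance, Eq. (25) gives $y_n\le ChL$, and Eq. (26) makes step $n$ ordinary. If steps $n-1$ and $n$ are both ordinary, Eq. (26) with $|p_{t_n}|\ge\frac12$ gives $\lambda y_n\le C$. So at every ordinary step

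$$y_n\le C/\lambda,\qquad y_{n+1}\ge c(\eta+\lambda y_n).\tag{28}$$

If step $n$ is an advance, then step $n-1$ was ordinary, and Eq. (27) gives $x_{n+1}\le h/\lambda^2$. Also $|p_{t_{n+1}}|\ge\frac13$ by definition.

Suppose step $n$ is ordinary. We claim $x_n\le h/\lambda$. This is clear if $n=0$ or step $n-1$ is an advance. Otherwise Eq. (28) gives $y_{n-1}\le C/\lambda^2$, and the claim follows from Eqs. (25) and (27) at $n-1$. The same equations at $n$ now give $x_{n+1}\le Ch/\lambda\le hL/\lambda$. Finally, $p_{t_{n+1}}\ge1-\frac13-mx_{n+1}-\nu\ge\frac12$. The induction is complete.

The sum of $p_t$ over $t_{n-1}+d<t\le t_n+d$ is $1+o(1)$ as $\lambda\to\infty$, uniformly in $n$. Indeed, its last $m+1$ terms add to $1-Y_{t_n+d}$, and a possible extra term is bounded by Eq. (27). Thus

$$\bar F=\frac{1+o(1)}{d-\varphi},$$

where $\varphi$ is a limiting frequency of advances.

Now let $\eta=h$. By Eq. (26), an advance requires $y_n\ge c/\lambda$. With Eqs. (25) and (28), this gives $y_n\ge ch/\lambda$ for all $n\ge1$, and then

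$$ch\le\frac{y_{n+1}}{y_n}\le ChL\quad\text{(advance)},\qquad c\lambda\le\frac{y_{n+1}}{y_n}\le C\lambda L\quad\text{(ordinary)}.$$

The bounded sequence $\log_\lambda y_n$ therefore changes by $-\zeta+o(1)$ at an advance and by $1+o(1)$ at an ordinary step. Hence $\varphi=1/(1+\zeta)+o(1)$. All these estimates are uniform for $\zeta$ in a compact subset of $(1,\infty)$.

For any $\eta\le h$, we have $y\le ChL$ after an advance, and each ordinary step multiplies $\max(y,h)$ by at most $C\lambda$. At least $\zeta-2$ ordinary steps separate two advances, so $\varphi\le1/(\zeta-1)$. Since $\zeta$ can be arbitrarily large, $\bar F_0\to1/d$.

The response, as a fraction of the range from baseline to saturation, thus tends to

$$\Big(1+\frac{m+2}{m+1}\,\zeta\Big)^{-1}.$$

For $m\ge3$ and $1.1\le\zeta\le7.1$, this lies strictly between $0.1$ and $0.5$. ∎

## VII. Discussion

The largest eigenvalue locates the onset of self-sustained activity in the networks studied here, but it need not locate the largest dynamic range. A critical network detects a weak stimulus by accumulating activity that barely decays. The delayed supercritical network amplifies the stimulus exponentially in the gap before each burst, and refractoriness erases the result once it has been used. The firing rate then reports how long the amplification took. This mechanism needs a suitable relation between delay and refractory period, but it works on an interval of coupling strengths.

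Both theorems take $N\to\infty$ first and require diverging degrees. In a finite network we expect the logarithmic law to be cut off when $\eta$ is of order $1/N$. Theorem 1 describes the stationary distribution, but only for equal delays with $3g<d$, and for $\lambda$ below a constant that we have not estimated. Theorem 2 allows distributed delays, but it describes the state reached from a synchronous pulse and does not exclude other attractors. Neither covers the mixed delays including zero that appear in the figures of Ref. [3], so there is no conflict with those data.

It remains to find the stationary response when $3g\ge d$, and the amount of delay heterogeneity that the law tolerates near criticality. It would also be useful to know whether continuous-time neuron models show the same drift. Its signature would be a population rhythm whose bursts keep a fixed size while their frequency shifts as the inverse logarithm of the stimulus.
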